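\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pb}{{\bf P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf EXACT THRESHOLDS FOR THE LIGHT TAIL OF THE NORM}\\
\vspace{3mm}
{\bf OF A RANDOM VECTOR IN NEARLY HILBERT SPACES.}\\
\vspace{5mm}
{\sc Abstract.}
\end{center}

Call a centered random vector $\Phi$-regular if the Orlicz $\Phi$-norms of its linear
functionals are bounded by a constant times their standard deviations. Let the Young
function $\Phi$ be $r$-convex for some $r>2$, supermultiplicative up to a constant, and of at
most Gaussian growth; examples are $|u|^b$, $b>2$, and functions equivalent at infinity to
$\exp(|u|^\alpha)$, $0<\alpha\le2$. We construct a Banach space in which the norm of every
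$\Phi$-regular vector lies in the Orlicz space of $\Phi$, while for every essentially slower
$\Psi$ there are $\Psi$-regular vectors whose norm has an arbitrarily heavy tail. The space has
type 2 and cotype $q$ for all $q>2$. Its dual, which has cotype 2, has the same threshold.
For such $\Phi$ we also show that no separable Banach space has an intermediate behavior.

\section{Notation. Statement of the problem.}

Ostrovsky and Sirota \cite{OS1} studied the following hypothesis. Let $\theta(t)$ be a centered
continuous process on a compact metric space, and suppose that for some Young function $\Phi$
\[
\sup_t\|\theta(t)\|_\Phi<\infty. \tag{1}
\]
Must $\max_t|\theta(t)|$ lie in the Orlicz space $Or(\Psi)$ whenever $\Psi\ll\Phi$, that is, whenever
\[
\lim_{u\to\infty}\Psi(\lambda u)/\Phi(u)=0\quad\text{for all }\lambda>0\,? \tag{2}
\]
They showed that it need not; see also the sequel \cite{OS2}. In Remark 4 of \cite{OS1} they add
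that the space of continuous functions can be replaced by other separable Banach spaces.

Their example consists of variables with small disjoint supports. Its linear functionals
therefore have light tails only on a fixed scale, and not on the scale of their own standard
deviations. The natural strengthening of (1), for a centered random vector $X$ in a Banach
space $E$, is
\[
\|f(X)\|_\Phi\le K\,(\E f(X)^2)^{1/2}<\infty\qquad\text{for all } f\in E^*. \tag{3}
\]
We ask how far the counterexample survives under (3): for which $\Phi$, and in how good a space?

The answer now depends on the space. Gaussian vectors have light norms everywhere \cite{Fe}.
Fukuda \cite{Fu} proved the same for subgaussian vectors in $L_p$; see \cite{VKT} for a survey.
In spaces of type 2 the subgaussian case follows from Talagrand's comparison theorem
\cite{Ta,vH}, because bounded centered vectors are pregaussian there. In a Banach lattice of finite
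cotype, (3) for one sufficiently large power already makes $X$ comparable to a Gaussian vector, by
the lattice form of Khintchine's inequality \cite{LT}. In the Schatten classes $S_p$, $p\ne2$, it
does not: a product $g\otimes g'$ of Gaussian vectors has subexponential functionals but is not
comparable to a Gaussian matrix. This is the failure of Pisier's property $(\alpha)$ \cite{Pi}.
Related questions on operator ideals are studied in \cite{CN}, and optimal dimension-dependent
bounds without (3) are in \cite{LN}.

In these results the dividing line is either a power tied to the cotype or lies at least as high
as the exponential function. We know of no earlier space with a prescribed dividing line.

\vspace{3mm}
{\bf Our aim is to show that every admissible Young function is the exact dividing line for some
space, and that this space can be arbitrarily close to a Hilbert space.}
\vspace{3mm}

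{\sc Notation and definitions.}
\vspace{2mm}

{\bf A.} Throughout, $\Pb(\Omega)=1$, and Banach spaces are real and separable. A Young function
is even, convex, strictly increasing on $[0,\infty)$ and zero at zero. We write
$|\xi|_p=(\E|\xi|^p)^{1/p}$ and $\|\xi\|_\Phi=\inf\{k>0:\E\Phi(\xi/k)\le1\}$. For $x\in\R^n$,
$|x|$ is the Euclidean norm. Independent random signs are denoted by $\epsilon_k$.

We call a Young function $\Phi$ {\it admissible} if $\Phi(1)=1$ and, for some $r>2$ and $c\ge1$,
\[
\Phi(u^{1/r})\text{ is convex on }[0,\infty),\qquad
\Phi(u)\Phi(v)\le\Phi(cuv)\ \ (u,v\ge1),\qquad \Phi(u)\le e^{cu^2}. \tag{4}
\]
Examples are $|u|^b$ for $b>2$, and
$\Phi_\alpha(u)={\rm const}\cdot\sum_{k\ge3/\alpha}|u|^{\alpha k}/k!$ for $0<\alpha\le2$. The
space $Or(\Phi_\alpha)$ is the Grand Lebesgue space $G\psi$ with $\psi(p)=p^{1/\alpha}$.

\vspace{2mm}
{\bf B.} A random vector $X$ is {\it $\Phi$-regular with constant $K$} if its functionals are
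centered and (3) holds. We say that {\it $H(\Phi)$ holds in $E$} if $\|X\|\in Or(\Phi)$ for every
$\Phi$-regular $X$ in $E$. No integrability of $\|X\|$ is assumed in advance.

We say that {\it $H(\Phi)$ fails completely in $E$} if, for every nonincreasing function $h$
with $h(u)\to0$ as $u\to\infty$, there is a $\Phi$-regular $Y$ in $E$ with
\[
\Pb(\|Y\|>u)\ge h(u)\quad\text{for all large }u. \tag{5}
\]
Such a $Y$ is also a counterexample in the sense of \cite{OS1}. Indeed, $\theta(t)=t(Y)$ is a
continuous process on the weak$^*$ compact unit ball of $E^*$. It satisfies (1) by (3) and the
closed graph theorem, and its maximum is $\|Y\|$.

\vspace{2mm}
{\bf C.} Let $\Phi$ be admissible. Then $\Phi(\lambda u)\ge\lambda^r\Phi(u)$ for $\lambda\ge1$, and
$|\xi|_2\le|\xi|_r\le\|\xi\|_\Phi$ by Jensen's inequality. For $1\le q\le r$ the function
$\Phi(u^{1/q})$ is convex, and the triangle inequality in its Orlicz space gives
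\[
\Big\|\Big(\sum_i|\xi_i|^q\Big)^{1/q}\Big\|_\Phi\le\Big(\sum_i\|\xi_i\|_\Phi^q\Big)^{1/q}. \tag{6}
\]
We also use a standard maximal inequality \cite[Lemma 2.2.2]{VW}:
\[
\big\|\max_{i\le N}|\xi_i|\big\|_\Phi\le2ca\max_{i\le N}\|\xi_i\|_\Phi
\qquad\text{if } a\ge1,\ N\le\Phi(a). \tag{7}
\]
To check it, let $\|\xi_i\|_\Phi\le1$ and $y=\max_i|\xi_i|/(ca)$. By (4),
$\Phi(y)\le1+\sum_i\Phi(\xi_i)/\Phi(a)$, so $\E\Phi(y)\le2$.

By the last condition in (4), centered Gaussian vectors and Rademacher sums are $\Phi$-regular
with a constant $K_0$ depending only on $\Phi$.

\vspace{2mm}
{\bf D.} The type 2 and cotype $q$ constants are the least $T_2$ and $C_q$ such that always
\[
\E\Big\|\sum\epsilon_kx_k\Big\|^2\le T_2^2\sum\|x_k\|^2,\qquad
\Big(\sum\|x_k\|^q\Big)^{2/q}\le C_q^2\,\E\Big\|\sum\epsilon_kx_k\Big\|^2 .
\]
The dual of a space of type 2 has cotype 2. By \cite{Kw} and \cite{TJ}, the Banach--Mazur
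distance of a $k$-dimensional space $V$ from $\ell_2^k$ satisfies, with an absolute constant $C$,
\[
d(V,\ell_2^k)\le C\,T_2(V)\,C_q(V)\,k^{1/2-1/q}. \tag{8}
\]

From \cite{DS} we use three Gaussian facts. A 1-Lipschitz function of a standard Gaussian vector
exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. An $n\times k$ standard Gaussian
matrix has expected operator norm at most $\sqrt n+\sqrt k$. For $k\ge n$, its smallest singular
value is below $\sqrt k-\sqrt n-t$ with probability at most $e^{-t^2/2}$. Also, by Chernoff's
bound, $\Pb(|G|\le\sqrt n/2)\le e^{-n/4}$ for a standard Gaussian vector $G$ in $\R^n$.

\section{Main results.}

{\bf Theorem 1.} {\it Let $\Phi$ be admissible, and let $w(k)\ge1$ be any nondecreasing sequence
tending to infinity. There is a separable reflexive Banach space $E$ with the following properties.}

\vspace{2mm}
{\bf A.} {\it $E$ has type 2 and cotype $q$ for every $q>2$, so $E^*$ has cotype 2. Every
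$k$-dimensional subspace of $E$ is within distance $C(\Phi)w(k)$ of $\ell_2^k$.}

\vspace{2mm}
{\bf B.} {\it $H(\Phi)$ holds in $E$ and in $E^*$. Moreover, if $X$ is $\Phi$-regular in $E$ with
constant $K$, and $Z$ is any random vector in $E$ with $\E f(X)^2\le\E f(Z)^2$ for all $f\in E^*$, then}
\[
\big\|\,\|X\|\,\big\|_\Phi\le20K\,(\E\|Z\|^2)^{1/2}. \tag{9}
\]

{\bf C.} {\it For every Young function $\Psi\ll\Phi$, $H(\Psi)$ fails completely in $E$ and in $E^*$.}

\vspace{3mm}
{\bf Theorem 2.} {\it Let $\Phi$ be admissible and let $E$ be any separable Banach space. Then
$H(\Phi)$ either holds in $E$ or fails completely in $E$.}

\vspace{3mm}
The space in Theorem 1 is an $\ell_2$-sum of finite-dimensional blocks. Each block is a Euclidean
space whose norm is enlarged near about $\Phi(\varepsilon\sqrt n)$ random directions. A
$\Psi$-regular vector can be supported on these directions. A $\Phi$-regular vector feels only a
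bounded number of them, and these are determined by its covariance.

Defining norms by random vectors is an idea of \cite{FJ,Gl}, and $\ell_2$-sums with exponents
tending to 2 are a classical source of nearly Hilbert spaces \cite{Jo}. The change of density in
the next proof is, for power functions, a familiar device from the theory of summing operators.

\vspace{3mm}
{\bf Proof of Theorem 2.} Suppose that $X$ is $\Phi$-regular with constant $K$ and
$\|X\|\notin Or(\Phi)$. Fix $M>0$. Since $\E\Phi(\|X\|/M)=\infty$, there is $M'$ such that the
event $A=\{M\le\|X\|\le M'\}$ satisfies
\[
1\le z:=\E\,\Phi(\|X\|/M)I_A<\infty .
\]
Let $V_M$ have the law of $MX/\|X\|$ under the probability $z^{-1}\Phi(\|X\|/M)I_A\,d\Pb$,
multiplied by an independent sign. Then $\|V_M\|=M$.

Let $\|f(X)\|_\Phi\le1$ and $y=M|f(X)|/(c\|X\|)$. On $A$, either $\Phi(y)\le1$, or
$\Phi(\|X\|/M)\Phi(y)\le\Phi(f(X))$ by (4). Hence $\E\Phi(f(V_M)/c)\le1+1/z\le2$. By homogeneity,
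\[
\|f(V_M)\|_\Phi\le2c\,\|f(X)\|_\Phi\qquad(f\in E^*). \tag{10}
\]

Given $h$, choose $u_j\uparrow\infty$ with $h(u_j)\le2^{-j-1}$, and take $M_j>u_{j+1}$. Let $Y$
equal $X$ with probability $1/2$ and $V_{M_j}$ with probability $2^{-j-1}$, $j\ge1$, the choice
being independent of these vectors. The Orlicz norm of a mixture is at most the supremum of the
norms of its components. So
\[
\|f(Y)\|_\Phi\le2cK|f(X)|_2\le2\sqrt2\,cK|f(Y)|_2 .
\]
For $u\in[u_j,u_{j+1}]$ we have $\Pb(\|Y\|>u)\ge2^{-j-1}\ge h(u)$. $\Box$

\vspace{3mm}
{\bf Proof of Theorem 1.}

\vspace{2mm}
{\bf 1. The directions.} Fix an integer $\Lambda\ge1$, and let $k_\Lambda$ be the least $k$ with
$w(k)\ge\Lambda$. Choose $q=q_\Lambda$, then an integer $s$, so that
\[
2<q\le\min(r,\,2+1/\Lambda),\qquad k_\Lambda^{1/2-1/q}\le2,\qquad s^{1/2-1/q}\ge\Lambda. \tag{11}
\]
Put $\eta=1/(\Lambda s)$. Since $r>2$, there is an integer $d_0\ge4$ with
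\[
\frac{8\,d_0^{1-r/2}}{\eta^2(1-2^{1-r/2})}\le\eta^r. \tag{12}
\]
Put $s_0=4d_0/\eta^2\ge s^2$ and $\varepsilon=\eta^2/(16c\sqrt{d_0})$. None of these numbers
depends on the dimension $n$. Now set
\[
N=\lfloor\Phi(\varepsilon\sqrt n)\rfloor,\qquad D=\lfloor\eta^2n/16\rfloor,\qquad
\tau=\frac{1+3\sqrt{\log(eN)}}{\sqrt n}.
\]
By (4), $N/n\to\infty$ and $\log N\le c\varepsilon^2n$. So for all large $n$,
\[
\varepsilon\sqrt n\ge1,\quad N\ge16n,\quad\log N\le n/16,\quad d_0\le D<n,\quad
\tau\le s_0^{-1/2}\le\eta/4. \tag{13}
\]

We claim that for all large $n$ there are $v_1,\dots,v_N\in\R^n$ such that
\[
|v_i|\ge\frac12,\qquad\frac nN\sum_{i=1}^N\la x,v_i\ra^2\ge\frac{|x|^2}4\quad(x\in\R^n), \tag{14}
\]
and such that, for every set $I$ of $k\ge1$ indices and every orthogonal projection $P$ of rank $d\ge1$,
\[
\Big(\sum_{i\in I}|Pv_i|^2\Big)^{1/2}\le\sqrt d+\sqrt{k/n}\,\Big(\sqrt d+3\sqrt{\log(eN/k)}\Big). \tag{15}
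\]

Let $\sqrt n\,v_i$ be the columns of a standard Gaussian matrix $\Gamma$. By {\bf D} and (13),
(14) fails with probability at most $Ne^{-n/4}+e^{-N/32}$. For fixed $I$ and $d$, the function
$\sup_P\|P\Gamma_I\|_{HS}$ of the submatrix $\Gamma_I$ is 1-Lipschitz. It is at most
$\sqrt d\,\|\Gamma_I\|_{op}$, so its mean is at most $\sqrt d(\sqrt n+\sqrt k)$. Thus (15) fails for
this pair with probability at most $(eN/k)^{-9k/2}$. There are at most $(eN/k)^k$ sets of size $k$,
and $(eN/k)^k\ge eN$. So the total probability of failure in (15) is at most $nN(eN)^{-7/2}$.
All these bounds tend to zero, and the claim follows.

Fix such vectors for each $n\ge n_0(\Lambda)$. Taking $d=1$ in (15) and using (13), we get
\[
\sum_{i\in I}\la x,v_i\ra^2\le4|x|^2\quad\text{if }|I|\le s_0;\qquad\text{in particular, }|v_i|\le2. \tag{16}
\]
Next let $P$ have rank $d\le D$, and let $k$ be the number of indices with $|Pv_i|>\eta$. Then (15)
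gives $\eta\sqrt k\le\sqrt d+\sqrt k\,(\eta/4+\eta/4)$. Hence
\[
\#\{i:|Pv_i|>\eta\}\le4d/\eta^2\qquad(1\le d\le D). \tag{17}
\]

\vspace{2mm}
{\bf 2. The blocks.} Write $[x]_I=(\sum_{i\in I}|\la x,v_i\ra|^q)^{1/q}$. Let $E_{\Lambda,n}$ be
$\R^n$ with the norm
\[
\|x\|=\max\Big\{|x|,\ \Lambda\max_{|I|\le s}[x]_I\Big\}. \tag{18}
\]
By (16), $|x|\le\|x\|\le2\Lambda|x|$. Moreover,
\[
\Lambda[x]_I\le3\|x\|\qquad\text{whenever }|I|\le s_0. \tag{19}
\]
Indeed, the $s$ largest terms of $[x]_I$ contribute at most $\|x\|/\Lambda$. By (16), the other
terms are each at most $2|x|/\sqrt s$ and have Euclidean norm at most $2|x|$. Their $\ell_q$-norm is
therefore at most $2|x|s^{1/q-1/2}\le2|x|/\Lambda$.

For a square integrable random vector $Z$ in $\R^n$ put
\[
S_I(Z)=(\E|Z|^2)^{1/2}+\Lambda\Big(\sum_{i\in I}|\la Z,v_i\ra|_2^q\Big)^{1/q}.
\]
Since $q\ge2$, Minkowski's inequality bounds the last $\ell_q$-norm by $(\E[Z]_I^2)^{1/2}$. So by (19),
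\[
S_I(Z)\le4(\E\|Z\|^2)^{1/2}\qquad\text{if }|I|\le s_0. \tag{20}
\]

\vspace{2mm}
{\bf 3. The main estimate.} Let $X$ be $\Phi$-regular in $E_{\Lambda,n}$ with constant $K$. We show
that there is a set $I_0$ with
\[
|I_0|\le s_0,\qquad\big\|\,\|X\|\,\big\|_\Phi\le5K\,S_{I_0}(X). \tag{21}
\]

Put $\sigma^2=\E|X|^2$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of the covariance
of $X$, so that $\lambda_d\le\sigma^2/d$. Let $P_d$ project onto the span of the first $d$
eigenvectors, with $P_0=0$. For each index $i$, let $d(i)$ be the least $d\le D$ with
$|P_dv_i|>\eta$, and put $d(i)=D+1$ if there is none. Split the indices into
\[
I_0=\{d(i)\le d_0\},\qquad I_1=\{d_0<d(i)\le D\},\qquad I_2=\{d(i)=D+1\}.
\]
By (17), $|I_0|\le s_0$. Define $\xi_i=\la X,\,v_i-P_{d(i)-1}v_i\ra$. Then
\[
|\la X,v_i\ra-\xi_i|\le\eta|X|,\qquad
\|\xi_i\|_\Phi\le K\sqrt{\lambda_{d(i)}}\,|v_i|\le2K\sigma\,d(i)^{-1/2}. \tag{22}
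\]
For $|I|\le s$ we have $[X]_I\le[X]_{I_0}+s\max_{i\notin I_0}|\la X,v_i\ra|$. Since $\Lambda s=1/\eta$,
it follows that
\[
\|X\|\le2|X|+\Lambda[X]_{I_0}+\eta^{-1}\max_{i\in I_1}|\xi_i|+\eta^{-1}\max_{i\in I_2}|\xi_i|. \tag{23}
\]

We bound the $\Phi$-norms of the four terms. By (6) with exponents $2$ and $q$, the first two
contribute at most
\[
2K\sigma+K\Lambda\Big(\sum_{i\in I_0}|\la X,v_i\ra|_2^q\Big)^{1/q}.
\]

For the third, group the indices of $I_1$ according to $2^ld_0<d(i)\le2^{l+1}d_0$. By (17) and (12),
\[
\sum_{i\in I_1}d(i)^{-r/2}\le\sum_{l\ge0}\frac{4\cdot2^{l+1}d_0}{\eta^2}\,(2^ld_0)^{-r/2}\le\eta^r .
\]
So (22) and (6) with exponent $r$ give $\|\max_{I_1}|\xi_i|\,\|_\Phi\le2K\sigma\eta$.

For the fourth, use $D+1\ge\eta^2n/16$ and (7) with $a=\varepsilon\sqrt n$:
\[
\big\|\max_{I_2}|\xi_i|\big\|_\Phi\le2c\varepsilon\sqrt n\cdot\frac{8K\sigma}{\eta\sqrt n}\le K\sigma\eta .
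\]
Adding these bounds in (23) proves (21).

\vspace{2mm}
{\bf 4. The space $E$, and part B for $E$.} Let $E$ be the $\ell_2$-sum of all the blocks
$E_{\Lambda,n}$, where $\Lambda\ge1$ and $n\ge n_0(\Lambda)$. It is separable and reflexive, and $E^*$
is the $\ell_2$-sum of the dual blocks. Enumerate the blocks, and let $X_m$, $Z_m$ be the components
of the vectors $X$, $Z$ in part B. We may assume that $\E\|Z\|^2<\infty$.

Each $X_m$ is $\Phi$-regular with constant $K$, and $S_I(X_m)\le S_I(Z_m)$ for every $I$. By (6),
(21) and (20),
\[
\big\|\,\|X\|\,\big\|_\Phi^2\le\sum_m\big\|\,\|X_m\|\,\big\|_\Phi^2\le400K^2\sum_m\E\|Z_m\|^2 .
\]
This is (9).

Now let $X$ be $\Phi$-regular with constant $K\ge1$ in any Banach space. Choose $t$ so large that
$A=\{\|X\|\le t\}$ satisfies $\Pb(A^c)\le(2K^2)^{-r/(r-2)}$. By H\"older's inequality,
$\E f(X)^2I_{A^c}\le|f(X)|_r^2\,\Pb(A^c)^{1-2/r}\le\frac12\E f(X)^2$. Therefore
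\[
\E f(X)^2\le2\,\E f(X)^2I_A\qquad\text{for all functionals }f. \tag{24}
\]
In $E$ we apply (9) with $Z=\sqrt2XI_A$ and obtain $\|\,\|X\|\,\|_\Phi\le30Kt$. So $H(\Phi)$ holds in $E$.

\vspace{2mm}
{\bf 5. Part A.} Apply (9) to $X=\sum_{k\le m}\epsilon_kx_k$ and $Z=\sqrt m\,x_J$, with $J$ uniform
on $\{1,\dots,m\}$. This gives $T_2(E)\le20K_0$.

Next we show that $C_q(E_{\Lambda,n})\le6$ for $q=q_\Lambda$. Let $X=\sum\epsilon_kx_k$ and
$\sigma^2=\sum|x_k|^2\le\E\|X\|^2$. Call $k$ small if $|x_k|^2\le\sigma^2/s$, and large otherwise. By (11),
\[
\sum_{k\ \rm small}\|x_k\|^q\le(2\Lambda)^q(\sigma^2/s)^{(q-2)/2}\sigma^2\le(2\sigma)^q .
\]
There are at most $s$ large indices. For each of them choose a set attaining the inner maximum in
(18), and let $I$ be the union of these sets. Then $|I|\le s^2\le s_0$, and
$\|x_k\|\le|x_k|+\Lambda[x_k]_I$ for large $k$. Since $q\ge2$, (20) gives
\[
\Big(\sum_{k\ \rm large}\|x_k\|^q\Big)^{1/q}\le S_I(X)\le4(\E\|X\|^2)^{1/2}.
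\]
The two estimates together give the constant 6.

Now fix any $q>2$. Blocks with $q_\Lambda\le q$ have $C_q\le6$. The other blocks have
$\Lambda<1/(q-2)$ and are $2\Lambda$-isomorphic to Euclidean spaces. So the blocks have uniformly
bounded cotype $q$ constants, and by Minkowski's inequality their $\ell_2$-sum has cotype $q$.

Finally let $V\subset E$ have dimension $k$. It lies in the $\ell_2$-sum of its projections to the
blocks, and each projection has dimension at most $k$. If $k\ge k_\Lambda$, the projection to
$E_{\Lambda,n}$ is within $2\Lambda\le2w(k)$ of a Euclidean space. If $k<k_\Lambda$, it is within
$240CK_0$, by (8) and (11). Hence $d(V,\ell_2^k)\le C(\Phi)w(k)$.

\vspace{2mm}
{\bf 6. Part B for $E^*$.} Let $X$ be $\Phi$-regular in $E^*$ with constant $K\ge1$, and choose $t$
and $A$ as in (24). Let $X^{(m)}$ be the projection of $X$ to the first $m$ blocks, and let
$L\subset L_2$ be the finite-dimensional span of its coordinates. By duality there is a random
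vector $W$ in the first $m$ blocks of $E$ with
\[
\E\|W\|^2=1,\qquad\E\la X,W\ra=(\E\|X^{(m)}\|_*^2)^{1/2}.
\]
Define a linear map $B:L_2\to L$ by
\[
\E\,I_A\,(B\zeta)\,\varphi=\E\,\zeta\varphi\qquad\text{for all }\varphi\in L .
\]
By (24) it is well defined, and taking $\varphi=B\zeta$ gives $|B\zeta|_2\le2|\zeta|_2$.

Let $W'$ be obtained by applying $B$ to each coordinate of $W$. Every functional of $W'$ lies in
$L$, so $W'$ is $\Phi$-regular with constant $K$. Also $\E f(W')^2\le\E f(2W)^2$. By (9),
$(\E\|W'\|^2)^{1/2}\le40K$. Therefore
\[
(\E\|X^{(m)}\|_*^2)^{1/2}=\E\,I_A\la X,W'\ra\le40Kt .
\]
Letting $m\to\infty$, we see that every $\Phi$-regular vector in $E^*$ has a square integrable norm.
So $H(\Phi)$ does not fail completely in $E^*$, and by Theorem 2 it holds there.

\vspace{2mm}
{\bf 7. Vectors supported on the directions.} Let $\Psi\ll\Phi$. Replacing $\Psi$ by $\Psi+u^2$, we
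may assume that $\Psi(u)\ge u^2$. By (2), for all $\lambda,\gamma>0$ there is $M$ with
\[
\Psi(\lambda u)\le\gamma\Phi(u)+M\qquad(u\ge0). \tag{25}
\]
In particular, by (4), the $\Psi$-norm is bounded by a multiple of the subgaussian norm.

Let $J$ be uniform on $\{1,\dots,N\}$. Fix $\Lambda$ and $\delta>0$. We claim that, for all large $n$
and every unit vector $x\in\R^n$, there are functions $\xi',\xi''$ of $J$ with
\[
\sqrt n\,\la x,v_J\ra=\xi'+\xi'',\qquad\E\exp(\xi'^2/50)\le4,\qquad\|\xi''\|_\Psi\le\delta. \tag{26}
\]

Let $a_1\ge\dots\ge a_N$ be the numbers $\sqrt n\,|\la x,v_i\ra|$ in decreasing order. By (15) with $d=1$,
\[
a_k\le\sqrt{n/k}+4\sqrt{\log(eN/k)}.
\]
Let $\xi''$ be the part of $\sqrt n\la x,v_J\ra$ carried by the $n$ largest values, and $\xi'$ the
rest. For $k>n$ we have $a_k^2\le25\log(eN/k)$. Hence
\[
\E\exp(\xi'^2/50)\le N^{-1}\sum_{k\le N}(eN/k)^{1/2}\le2\sqrt e<4 .
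\]
For $k\le n$ we apply (25) twice, and then (4):
\begin{align*}
\Psi(a_k/\delta)&\le\Psi\big(2\delta^{-1}\sqrt{n/k}\big)+\Psi\big(8\delta^{-1}\sqrt{\log(eN/k)}\big)\\
&\le\gamma\,\Phi\big(\varepsilon\sqrt{n/k}\big)+\Phi\big(\sqrt{\log(eN/k)/(2c)}\big)+M\\
&\le2\gamma Nk^{-r/2}+(eN/k)^{1/2}+M .
\end{align*}
Here $M$ depends on $\gamma,\delta,\varepsilon$, but not on $n$, $k$ or $x$. Summing over $k\le n$,
\[
\E\Psi(\xi''/\delta)\le2\gamma\sum_{k\ge1}k^{-r/2}+2\sqrt{en/N}+Mn/N .
\]
Choose $\gamma$ so that the first term is $1/2$. The other two tend to zero as $n\to\infty$, which proves (26).

Now take any integers $\Lambda_1<\Lambda_2<\dots$, and choose $n_j\ge8$ so that (26) holds in the block
$E_{\Lambda_j,n_j}$ with $\delta=2^{-j}$. In this block let $U_j=\epsilon_j\sqrt{n_j}\,v_{J_j}$, and let
$G_j$ be a standard Gaussian vector. All the $\epsilon_j$, $J_j$, $G_j$ are independent. If
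$(W_j)$ is either of the sequences $(U_j)$, $(G_j)$, then for $x_j\in\R^{n_j}$
\[
\frac12\Big(\sum|x_j|^2\Big)^{1/2}\le\Big|\sum\la x_j,W_j\ra\Big|_2\le
\Big\|\sum\la x_j,W_j\ra\Big\|_\Psi\le C_1\Big(\sum|x_j|^2\Big)^{1/2}, \tag{27}
\]
where $C_1$ depends only on $\Phi$ and $\Psi$.

For $(G_j)$ this is clear. For $(U_j)$ the lower bound is (14). For the upper bound, split each term
by (26). The parts $\epsilon_j|x_j|\xi_j'$ are independent, symmetric and subgaussian, so their sum
has subgaussian norm at most a constant times $(\sum|x_j|^2)^{1/2}$. The sum of the other parts has
$\Psi$-norm at most $\sum2^{-j}|x_j|\le(\sum|x_j|^2)^{1/2}$. Infinite sums follow by Fatou's lemma.

\vspace{2mm}
{\bf 8. Part C.} The sequences $(U_j)$ and $(G_j)$ have comparable functionals, but their norms are
very different. Drop the index $j$ for a moment. By (18) and (14), $\|v_i\|\ge\Lambda|v_i|^2\ge\Lambda/4$.
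Also $\|v_i\|_*\le1/\Lambda$, because $\Lambda|\la x,v_i\ra|\le\|x\|$. Thus
\[
\|U\|\ge\Lambda\sqrt n/4,\qquad\|U\|_*\le\sqrt n/\Lambda. \tag{28}
\]
On the other hand, $\|G\|\le|G|+\eta^{-1}\max_i|\la G,v_i\ra|$. By (7), the $\Phi$-norm of the last
term is at most $4c\varepsilon\eta^{-1}K_0\sqrt n\le K_0\sqrt n$. Put $C_2=1+K_0$. With probability at
least $1/2$ we have both $\|G\|\le2C_2\sqrt n$ and $|G|^2\ge n/4$. Since $\|G\|_*\ge|G|^2/\|G\|$, we get
\[
(\E\|G\|^2)^{1/2}\le C_2\sqrt n,\qquad\Pb\big(\|G\|_*\ge\sqrt n/(8C_2)\big)\ge1/2. \tag{29}
\]

Define
\[
(A_j,B_j)=n_j^{-1/2}(G_j,U_j)\ \text{ in }E,\qquad
(A_j,B_j)=\Lambda_jn_j^{-1/2}(U_j,G_j)\ \text{ in }E^*.
\]
In either space, (28) and (29) give
\[
(\E\|A_j\|^2)^{1/2}\le C_2,\qquad\Pb\big(\|B_j\|\ge\Lambda_j/(8C_2)\big)\ge1/2 .
\]
In particular the series $\sum_j2^{-j}A_j$ converges almost surely and in mean square.

Given $h$, choose $u_j\uparrow\infty$ with $h(u_j)\le2^{-j-2}$. Then choose the $\Lambda_j$ so that
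$2^{-j}\Lambda_j/(8C_2)>u_{j+1}$. With an independent choice, put
\[
Y=\sum_{l\ge1}2^{-l}A_l\ \text{ with probability }\tfrac12,\qquad
Y=2^{-j}B_j\ \text{ with probability }2^{-j-1}\ \ (j\ge1).
\]
This vector is symmetric. For $u\in[u_j,u_{j+1}]$ we have $\Pb(\|Y\|>u)\ge2^{-j-2}\ge h(u)$, which is (5).

It remains to check regularity. For a functional $f$, there are $x_j\in\R^{n_j}$ such that
$f(2^{-j}A_j)$ and $f(2^{-j}B_j)$ are, in some order, $\la x_j,G_j\ra$ and $\la x_j,U_j\ra$. Put
$v^2=\sum|x_j|^2$. Applying the lower bound in (27) to the first component of the mixture shows that
$v<\infty$ and $|f(Y)|_2\ge v/\sqrt8$. By the upper bound in (27), every component has $\Psi$-norm at
most $C_1v$. Hence $Y$ is $\Psi$-regular with constant $\sqrt8\,C_1$, which does not depend on $h$.
This proves part C and the theorem. $\Box$

\vspace{3mm}
{\bf Remark 1.} Take $\Phi(u)=|u|^b$ with $b>2$. Then for $p>2$ the statement $H(|u|^p)$ holds in
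$E$ exactly when $p\ge b$, and it fails completely otherwise. For $p>b$ this follows from Theorem 2,
since a $|u|^p$-regular vector is $\Phi$-regular and so has a finite moment of order $b$.

In the same way, for $\Phi=\Phi_\alpha$ and $0<\beta\le2$, the statement $H(\Phi_\beta)$ holds in $E$
exactly when $\beta\ge\alpha$. For $\alpha=2$ we get one space of type 2 in which every Young function
essentially slower than $e^{u^2}$ admits a counterexample with an arbitrarily heavy tail.

\vspace{3mm}
{\bf Remark 2.} Part A cannot be strengthened to a bounded sequence $w$, or to type 2 together with
cotype 2. In either case $E$ would be isomorphic to a Hilbert space \cite{Kw}. There $H(\Psi)$ holds for
every admissible $\Psi$, by (6) and (24), and this contradicts part C for $\Psi=|u|^p$, $2<p<r$.

\vspace{3mm}
{\bf Remark 3.} The growth bound in (4) excludes only finite-dimensional vectors. Suppose that
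$\Phi(\sqrt u)$ is convex, and that the functionals of a $\Phi$-regular vector contain an infinite
orthonormal sequence $(\varphi_k)$. Let $a$ be an independent uniform point of the unit sphere of $\R^n$.
Then $\sum_{k\le n}a_k\varphi_k$ has the law of $a_1(\sum_{k\le n}\varphi_k^2)^{1/2}$, and Jensen's
inequality gives $\E\Phi(\sqrt n\,a_1/K)\le1$. By Fatou's lemma, $\E\Phi(g/K)\le1$ for a standard
normal $g$. Thus $\Phi(u)\le1/\Pb(|g|\ge Ku)$.

\vspace{3mm}
{\bf Remark 4.} For $\Phi=\Phi_1$ the space $E$ has Pisier's property $(\alpha)$, but it is not
isomorphic to a subspace of any Banach lattice of finite cotype.

For the first claim, let $|a_{kl}|\le1$. By Khintchine's inequality applied twice,
$X=\sum a_{kl}\epsilon_k\epsilon_l'x_{kl}$ is $\Phi_1$-regular with an absolute constant. So (9) bounds
$\E\|X\|^2$ by a multiple of $\E\|\sum\epsilon_k\epsilon'_lx_{kl}\|^2$, which is property $(\alpha)$.

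For the second, a lattice of finite cotype is $p$-concave for some $2\le p<\infty$ \cite{LT}. In such a
lattice, for simple random variables $\varphi_k$ and independent standard normal $g_k$,
\[
\E\Big\|\sum\varphi_kx_k\Big\|\le C\kappa\Big\|\Big(\sum x_k^2\Big)^{1/2}\Big\|
\le C'\kappa\,\E\Big\|\sum g_kx_k\Big\|,\qquad\kappa=\sup_{|a|=1}\Big|\sum a_k\varphi_k\Big|_p .
\]
Let the $\varphi_k$ be the coordinates of $U_j$, constructed for $\Psi=|u|^p+u^2$. By (27), an embedding
of $E$ would give $\E\|U_j\|\le C''\E\|G_j\|$ for all $j$. This contradicts (28) and (29).

\vspace{3mm}
{\bf Remark 5.} Inequality (10) does not use regularity. So for admissible $\Phi$, any centered
continuous process that satisfies (1) and whose maximum is outside $Or(\Phi)$ yields another such
process, on the same compact space, whose maximum has an arbitrarily heavy tail.

\end{document}
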